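# The Price of Invertibility: Tight Locality Bounds for Normalizing Flows on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible Graph Neural Networks (GNNs) can distinguish nodes as well as the 1-dimensional Weisfeiler-Leman algorithm. We show that, as density models, they can nevertheless be much weaker than a single non-invertible layer applied to noise. We measure a flow by its *reach*, the radius beyond which the flow, its inverse and its log-likelihood terms are insensitive to their input. On graphs of bounded degree, a $K$-layer INVGNN of fixed width with uniformly bounded, well-conditioned and smooth layers has reach $O(K)$, although its graph operator is dense. For one-layer targets on $n$ nodes with bounded information per node, we prove that the worst-case Kullback-Leibler error per node at reach $r\le n/240$ is $\Theta(\min\{1,\log(n/r)/r\})$. Small total variation error requires reach $\Theta(n)$ in the worst case, and $\Theta(\sqrt n)$ if the target density is also a product of local factors. The lower bounds hold on graphs of bounded degree and give depth lower bounds for such INVGNNs. The upper bounds hold on all graphs and are attained by general local flows.

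## 1. Introduction

Many datasets attach features to the nodes of a graph, and a model of their joint distribution can generate new features or detect unusual ones. The simplest such model feeds independent noise to a GNN. If the GNN is invertible, it is a normalizing flow, and it also provides exact likelihoods (Liu et al., 2019; Xu et al., 2022). Nikolentzos et al. (2026) recently introduced INVGNN, an invertible model built on the exponential of the adjacency matrix. They proved that it matches the 1-dimensional Weisfeiler-Leman (1-WL) algorithm, and they applied it to outlier detection and feature generation. Their theorem concerns the separation of nodes, whereas these applications concern distributions. We ask whether invertibility is also free of cost for distributions.

Several limitations of flows are known outside the graph setting. They arise from mismatched supports (Cornish et al., 2020) or from restricted layer types (Kong & Chaudhuri, 2020). The closest depth separation is due to Koehler et al. (2021), who construct a shallow generator with $O(k)$ parameters for which Lipschitz invertible networks with $p$ parameters per layer need depth $k/p$. That bound applies to any architecture, but it gives nothing for a generator of constant size.

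Our examples use parity distributions, which have long been known to have local samplers (Babai, 1987; Boppana & Lagarias, 1987) and to look independent on trees (Ornstein & Weiss, 1987). Related obstructions appear in physics. Anshu & Nirkhe (2022) derive circuit lower bounds from entropy and local indistinguishability. The toric code needs geometrically local circuits of depth $\Omega(\sqrt n)$ (Bravyi et al., 2006; Haah, 2016), and its overlap with depth-$r$ states is $\exp(-\Omega(n/r^2))$ (Li et al., 2024). Sang et al. (2025) show that its classical counterpart, the loop ensemble, can be sampled locally but not in a locally reversible way. To our knowledge, the worst case over graphs and locally sampled distributions has not been determined.

In this paper, we determine this worst case in terms of the reach of a flow, which is at most proportional to depth for the bounded INVGNNs defined below.

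| Targets on $n$ nodes | Quantity | Worst case |
|---|---|---|
| One layer, bounded information | KL error per node at reach $r\le n/240$ | $\Theta(\min\{1,\log(n/r)/r\})$ |
| One layer | Reach needed for TV error below $1/6$ | $\Theta(n)$ |
| One layer, locally factorized density | Reach needed for TV error below $1/6$ | $\Theta(\sqrt n)$ |

A single sum-aggregation layer gives all three lower bounds. The last row isolates invertibility, since both sampling and density evaluation are then local. Its lower bound adapts the toric code argument to real-valued flows, and its upper bound shows that no other graph or distribution is asymptotically worse. We also prove that flows can lose $\Omega(1/r)$ nats per node against local energy-based models when $r\le\log n$, whereas the analogous rate for the planar toric code is $1/r^2$.

## 2. Preliminaries

### 2.1. Notation

Let $G=(V,E)$ be a finite simple graph with adjacency matrix $\mathbf A$. We write $\mathcal N(v)$ for the neighborhood of $v$ and $B(v,R)$ for the ball of radius $R$. Diameters of node sets are measured in the whole graph. We identify subsets of $V$ with vectors in $\mathbb F_2^V$. For a graph $\Gamma$, the graph $\Gamma^\circ$ is obtained by placing a new node on every edge. Its old nodes are called *sites* and its new nodes *links*.

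For $x\in\mathbb R^{V\times d}$, we write $x_v$ for the row of $v$ and $x_S$ for the rows in $S$. The symbol $|\cdot|$ denotes the maximum norm on $\mathbb R^d$. A *target* is a distribution with a bounded density supported in $\mathcal X=[-1,1]^{V\times d}$. Logarithms are natural, $h$ is differential entropy, and $I$ is mutual information. Throughout, $r$ is a positive integer and
$$\psi(n,r)=\min\{1,\ \log(n/r)/r\}.$$

### 2.2. Graph Neural Networks

A target is a *one-layer target with information $b$* if there are independent random variables $\xi=(\xi_u)_{u\in V}$ with the following properties. Given $\xi$, the rows $x_v$ are independent, and the law of $x_v$ depends only on $\xi_{B(v,1)}$. Moreover, $I(x_v;\xi)\le b$ for all $v$. It follows that $x_S$ and $x_T$ are independent when $\operatorname{dist}(S,T)\ge3$, and that $I(x_v;x_{V\setminus\{v\}})\le b$.

Our main example is the *parity target* $P_G$, whose first channel is
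$$x_{v,1}=u_v\cos\Big(\pi\sum_{w\in\mathcal N(v)}\xi_w\Big).\tag{1}$$
The $\xi_w$ are fair bits, the $u_v$ are uniform on $[1/2,1]$, and the other $d-1$ channels are uniform on $[-1,1]$, all independently. Its information is $\log2$. Let $\sigma(x)\in\mathbb F_2^V$ mark the nodes with $x_{v,1}<0$. Under $P_G$, this vector is uniform on the column space $\mathcal C=(\ker\mathbf A)^\perp$ of $\mathbf A$ over $\mathbb F_2$.

The invertible models we consider compute $F(x)=\mathbf H^{(K)}$, where
$$\mathbf H^{(0)}=x,\qquad \mathbf H^{(k)}=\exp(t_k\mathbf A)\,T^{(k)}\big(\mathbf H^{(k-1)}\big),\qquad |t_k|\le1.\tag{2}$$
Here $T^{(k)}$ applies to each row $v$ an injective $C^1$ map $T^{(k)}_v:\mathbb R^d\to\mathbb R^d$ with nonsingular Jacobian. INVGNN is the case $T_v^{(k)}(y)=f(y\mathbf W^{(k)}+\mathbf b^{(k)})$, with $t_k$ accounting for the rescaling of $\mathbf A$. We allow the maps to depend on the node and on the graph.

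For $\Lambda\ge1$, the model is *$\Lambda$-bounded* if every $T=T_v^{(k)}$ satisfies
$$\Lambda^{-1}|y-y'|\le|T(y)-T(y')|\le\Lambda|y-y'|,\qquad |T(y)|\le\Lambda\max\{1,|y|\},$$
and $\log|\det DT|$ is $\Lambda$-Lipschitz. These conditions are required only on the values that $T$ receives for inputs in $\mathcal X$. With Tanh or Sigmoid activations, those values lie in a fixed compact set. Bounds on the weights, their inverses, the biases, the width and the degree then give a value of $\Lambda$ independent of $K$ and $|V|$.

### 2.3. Change-of-variables Formula

A *flow* is an injective, locally bi-Lipschitz map $F:\mathbb R^{V\times d}\to\mathbb R^{V\times d}$. Let $\gamma$ be the standard Gaussian measure and $\varphi$ its density. The likelihood of $F$ is
$$q_F(x)=\varphi(F(x))\,|\det DF(x)|,$$
and it integrates to at most $1$. Writing $F_*P$ for the law of $F(x)$ under $P$, we measure errors by
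$$\mathrm{KL}(P,F)=\mathrm{KL}(F_*P\,\|\,\gamma)=\mathbb E_P[-\log q_F]-h(P),\qquad \mathrm{TV}(P,F)=\mathrm{TV}(F_*P,\gamma).$$
The first is the excess loss in maximum likelihood training. If $F$ is onto, the second is the total variation distance between the generated samples and the data.

An *energy-based model* is a probability density that is a product of nonnegative factors, each depending on a node set of diameter at most $4$. (Any larger constant would serve equally well.) We write $\kappa(P)$ for the infimum of $\mathrm{KL}(P\|\tilde p)$ over such densities $\tilde p$.

## 3. The Price of Invertibility

**Reach.** A flow *has reach $r$* if it satisfies the following two conditions.

- **(R1)** We have $\log q_F=\sum_vL_v$ almost everywhere on $\mathcal X$, for bounded measurable functions $L_v$. Whenever $R\ge r$ is an integer and $x,x'\in\mathcal X$ agree on $B(v,R)$, we have $|L_v(x)-L_v(x')|\le e^{r-R}$.
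- **(R2)** There is $\eta\ge0$ such that the following hold for all $v$ and all $x,x'\in\mathcal X$. (a) If $x,x'$ agree on $B(v,r)$, then $|F(x)_v-F(x')_v|\le\eta$. (b) If $|F(x)_u-F(x')_u|\le\eta$ for all $u\in B(v,r)$, then $|x_v-x'_v|<1$.

A flow with reach $r$ also has every larger reach. A bijective flow is *$r$-local* if $F(x)_v$, $F^{-1}(z)_v$ and the terms $L_v$ depend only on the rows in $B(v,r)$. Such a flow has reach $r$, with $\eta=0$. For instance, $K$ message-passing coupling layers (Liu et al., 2019) form an $O(K)$-local flow, whatever their weights.

INVGNN is not local, because $\exp(\mathbf A)$ is dense. An estimate in the style of Lieb & Robinson (1972) shows that its reach is still linear in its depth.

**Proposition 3.1.** *On a graph of maximum degree $\Delta\ge1$, a $\Lambda$-bounded model (2) with $K$ layers has reach $r=\lceil2K(e\Delta+\log\Lambda)+\log(2d)\rceil$.*

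*Proof.* Put $\|y\|_v=\max_ue^{-\operatorname{dist}(u,v)}|y_u|$ and $M=\Lambda e^{e\Delta}$. Since $\|\mathbf Ay\|_v\le e\Delta\|y\|_v$, the matrices $\exp(\pm t_k\mathbf A)$ expand this seminorm by at most $e^{e\Delta}$. Hence each layer changes the $\|\cdot\|_v$-distance between two inputs by a factor in $[1/M,M]$. By induction, the entries of $\mathbf H^{(k)}$ are at most $M^k$ in absolute value.

As $\det\exp(t_k\mathbf A)=1$, we may take
$$L_v=-\tfrac d2\log(2\pi)-\tfrac12\|F(x)_v\|_2^2+\sum_k\log\big|\det DT_v^{(k)}(\mathbf H_v^{(k-1)})\big|.$$
If $x,x'\in\mathcal X$ agree on $B(v,R)$, then $\|x-x'\|_v\le2e^{-R-1}\le e^{-R}$. Thus $L_v$ changes by at most
$$(dM^{2K}+KM^K)e^{-R}\le2dM^{2K}e^{-R}\le e^{r-R},$$
which gives (R1). The same estimate gives (R2a) with $\eta=M^Ke^{-r}$. Under the hypothesis of (R2b), we have $\|F(x)-F(x')\|_v\le\max\{\eta,2M^Ke^{-r-1}\}=\eta$, so $|x_v-x'_v|\le M^K\eta<1$. □

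The proof of (R2) does not involve the Jacobians, so this part also covers LeakyReLU.

**Likelihood.** Suppose two targets $P,P'$ have the same marginal on every ball of radius $R\ge r$. For each $v$, couple them to agree on $B(v,R)$. Then (R1) gives
$$\big|\mathbb E_P\log q_F-\mathbb E_{P'}\log q_F\big|\le|V|e^{r-R}.\tag{3}$$
A flow therefore cannot profit from dependencies that no ball reveals.

**Proposition 3.2.** *Suppose that under a target $P$ the rows in every ball of radius $R\ge r$ are independent. Let $Q$ be the product of the node marginals of $P$. Every flow with reach $r$ satisfies $\mathrm{KL}(P,F)\ge\mathrm{KL}(P\|Q)-|V|e^{r-R}$.*

*Proof.* Since $\int q_F\le1$, Gibbs' inequality gives $\mathbb E_Q[-\log q_F]\ge h(Q)$. Apply Equation (3) and use $h(Q)-h(P)=\mathrm{KL}(P\|Q)$. □

For example, let $G=J^\circ$ for a cubic graph $J$ of logarithmic girth. By Lemma A.1, the Proposition applies to $P_G$ with $R=\Omega(\log|V|)$, and $\mathrm{KL}(P_G\|Q)\ge(|V|/5)\log2$. So, for fixed $\Lambda$ and $d$, a model of depth $o(\log|V|)$ gains only $o(1)$ nats per node over the model $Q$ that ignores the edges. The next Theorem gives the exact rate.

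**Theorem 3.3.** *Let $n\ge240r$ and $d\ge1$.*

*(i) There is a graph $G$ with at most $n$ nodes and maximum degree $3$ on which every flow with reach $r$ satisfies $\mathrm{KL}(P_G,F)=\Omega(n\,\psi(n,r))$.*

*(ii) For every one-layer target $P$ with information $b$ on a graph with at most $n$ nodes, the infimum of $\mathrm{KL}(P,F)$ over smooth $r$-local flows is $O(b\,n\,\psi(n,r))$.*

*Proof.* See Appendix A. The implied constants, here and in Theorem 3.5, are absolute. □

**Sampling.** Theorem 3.3(i) exploits the fact that the density of the target is not local. Invertibility has a cost even when the density is local.

**Theorem 3.4.** *Let $d\ge1$.*

*(i) If $G$ is a cycle with at least $12r+4$ nodes, every flow satisfying (R2) has $\mathrm{TV}(P_G,F)\ge1/6$.*

*(ii) The same conclusion holds for a planar graph $G$ with at most $120r^2$ nodes and maximum degree $4$, for which $P_G$ is itself an energy-based model.*

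*(iii) Let $P$ be a one-layer target on any graph with $n$ nodes, and let $\delta>0$. Some smooth $(2n+4)$-local flow has $\mathrm{KL}(P,F)\le\delta$. Some smooth $36\lceil\sqrt n\rceil$-local flow has $\mathrm{KL}(P,F)\le\kappa(P)+\delta$.*

*Proof.* See Appendix B. □

By Pinsker's inequality, part (iii) matches parts (i) and (ii) up to constant factors in the reach. For fixed $\Lambda$ and $d$, Proposition 3.1 turns these into depth bounds. Imitating the single layer (1) to total variation error below $1/6$ takes $\Omega(n)$ INVGNN layers on the $n$-cycle, and $\Omega(\sqrt n)$ layers in the planar example.

**Energy-based models.** We finally bound the likelihood that is lost by using a flow in place of an energy-based model.

**Theorem 3.5.** *Let $n\ge2400r^2$ and $d\ge1$.*

*(i) There is a graph $G$ with at most $n$ nodes and maximum degree $5$ on which every flow with reach $r$ satisfies*
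$$\mathrm{KL}(P_G,F)\ge\kappa(P_G)+\Omega\Big(n\min\Big\{\frac1r,\frac{\log(n/r^2)}{r^2}\Big\}\Big).$$

*(ii) For every one-layer target $P$ with information $b$ on a graph with at most $n$ nodes, the infimum of $\mathrm{KL}(P,F)$ over smooth $r$-local flows is at most $\kappa(P)+O(b\,n\,\psi(n,r)^2)$.*

*Proof.* See Appendix C. □

**Limitations.** The two excess terms in Theorem 3.5 do not quite match. For bounded $b$ and $r\le n^{1/3}$, they differ by a factor $O(\log n)$. Moreover, our upper bounds concern reach. The flows that attain them depend on the node and may be expensive to evaluate, and we do not claim that INVGNNs of comparable depth attain them.

## 4. The Role of the Assumptions

In this section, we give two further examples. The first shows that the constant gap per node does not depend on discrete noise. The second shows that some bound on the layers in Equation (2) is necessary.

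### 4.1. A Smooth Generator

Let $\theta_u$ be uniform on $[0,1]$ and $\zeta_v$ uniform on $[-1,1]$, all independently. With $d=1$ and $s=10^{-4}$, let $P$ be the law of
$$x_v=(1-s)\cos\Big(2\pi\sum_{u\in\mathcal N(v)}\theta_u\Big)+s\zeta_v.$$
This layer is analytic, and its Lipschitz constant is bounded on graphs of bounded degree.

**Proposition 4.1.** *Let $G=J^\circ$ with $J$ cubic, and suppose $G$ has girth greater than $2R+2$, where $R\ge r$. Every flow with reach $r$ satisfies $\mathrm{KL}(P,F)\ge|V|(1/5-e^{r-R})$.*

*Proof.* By Lemma A.1 over $\mathbb Z$, all nontrivial Fourier coefficients of the restriction of $\mathbf A\theta\bmod1$ to a ball of radius $R$ vanish. This restriction is therefore uniform, and Proposition 3.2 applies.

Let $J$ have $N$ nodes, so that there are $3N/2$ links and $|V|=5N/2$. The entropy of the arcsine law gives $h(x_v)\ge\log((1-s)\pi/2)\ge0$. Round each site variable to the midpoint of one of $\lceil2\pi/s\rceil\le7/s$ equal intervals. This changes each link output by at most $s$. Hence the vector of link outputs lies in at most $(7/s)^N$ cubes of side $4s$, and its entropy is at most $N\log(56\sqrt s)<-N/2$. Restricting $P$ and $Q$ to the links gives $\mathrm{KL}(P\|Q)\ge N/2=|V|/5$. □

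### 4.2. Unbounded Layers

**Proposition 4.2.** *Let $G$ be connected and bipartite, $d\ge2$ and $\delta>0$. Some model (2) with three layers and unrestricted node-wise diffeomorphisms has $\mathrm{KL}(P_G,F)\le\delta$.*

*Proof.* We store discrete data at a large scale and noise at a small scale, as in the universality proof of Koehler et al. (2021). We use a standard consequence of the disc theorem (Palais, 1960): for $d\ge2$, orientation-preserving affine maps that send finitely many disjoint closed boxes to disjoint closed boxes extend to one diffeomorphism of $\mathbb R^d$.

All entries of $\mathbf E=\exp(\mathbf A)$ are positive. For $a\in\mathbb R^V$ and $s\in\{0,1\}^V$, let $m(s)$ have rows $(a_vs_v,0,\dots,0)$. For generic $a$, the map $s\mapsto(\mathbf Em(s))_v$ is injective for every $v$. Let $\Pi$ be a linear bijection of $\mathbb F_2^V$ that maps $\mathcal C$ onto a coordinate subspace. Let $\mathbf D$ be the diagonal $\pm1$ matrix of the bipartition. Since $\mathbf{DAD}=-\mathbf A$, we have $\mathbf{EDE}=\mathbf D$.

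Take $t_1=t_2=1$ and $t_3=0$. The first node-wise maps turn $x\sim P_G$ into $m(s)+\lambda w$, where $s=\sigma(x)$ and $w$ is uniform on $\mathcal X$ and independent of $s$. For small $\lambda>0$, each row of $\mathbf E(m(s)+\lambda w)$ lies in one of $2^{|V|}$ disjoint congruent boxes, centered at the points $(\mathbf Em(s))_v$. The second node-wise maps translate box $s$ to box $\Pi s$ and then multiply by $\mathbf D_{vv}$. The second layer thus outputs $\mathbf D(m(\Pi s)+\lambda w)$, whose rows are independent. The third layer maps each row to within divergence $\delta/|V|$ of a Gaussian, as in Step 1 of Lemma A.4. □

The density of $\exp(\mathbf A)$ can therefore be exploited. On even cycles, Theorem 3.4 shows that doing so at constant depth and width requires $\Lambda=e^{\Omega(n)}$.

## 5. Conclusion

Matching 1-WL does not make an invertible GNN as strong a density model as a non-invertible one. One layer of sum aggregation generates distributions for which bounded INVGNNs need linear depth. We determined the worst-case tradeoff between reach and likelihood, and showed that a locally factorized density lowers the worst-case reach from $\Theta(n)$ to $\Theta(\sqrt n)$. It remains open to close the logarithmic gap in Theorem 3.5, and to decide whether INVGNN itself can approach the upper bounds.

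## A. Proof of Theorem 3.3

We first prove four Lemmas. The first two supply the hard graphs, and the other two construct local flows.

**Lemma A.1.** *Let $G$ have minimum degree at least $2$ and girth greater than $2R+2$. The edges with an endpoint in $B(v,R)$ form a tree. No nonzero vector supported in $B(v,R)$, over $\mathbb F_2$ or over $\mathbb Z$, lies in $\ker\mathbf A$. Consequently, $P_G$ satisfies the hypothesis of Proposition 3.2, and $\mathrm{KL}(P_G\|Q)=\dim_{\mathbb F_2}(\ker\mathbf A)\log2$.*

*Proof.* Take a breadth-first tree rooted at $v$. A non-tree edge with an endpoint in $B(v,R)$ would close a cycle of length at most $2R+2$, which proves the first claim.

Let $y\ne0$ be supported in the ball, and let $u$ be a deepest node of its support. Since $\deg u\ge2$, the node $u$ has a child $w$. The only neighbor of $w$ in the support is $u$, so $(\mathbf Ay)_w=y_u\neq0$.

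Since $\mathcal C^\perp=\ker\mathbf A$, the restriction of $\sigma(x)$ to the ball is uniform, and the rows in the ball are independent. Finally, $Q$ is uniform on $2^{|V|}$ congruent boxes, and $P_G$ is uniform on $|\mathcal C|$ of them. □

If $G=\Gamma^\circ$, the links of any cycle of $\Gamma$ form a vector in $\ker\mathbf A$. Hence
$$\dim_{\mathbb F_2}\ker\mathbf A\ge|E(\Gamma)|-|V(\Gamma)|.\tag{4}$$

**Theorem A.2** (Erdős & Sachs, 1963). *For every $g\ge3$, there is a cubic graph with girth at least $g$ and at most $2^{g+1}$ nodes.*

For a cubic graph $J$ with $N$ nodes, let $J_\ell$ be obtained by replacing each edge with a path of length $\ell$. Then $|E(J_\ell)|-|V(J_\ell)|=N/2$, and $J_\ell^\circ$ has at most $3\ell N$ nodes.

**Lemma A.3.** *Let $m\ge240r$. There are a cubic graph $J$ with $N=\Omega(m\,\psi(m,r))$ nodes and integers $\ell\ge1$ and $R\ge r$ such that $3\ell N\le m$, the girth of $J_\ell^\circ$ exceeds $2R+2$, and $e^{r-R}\le1/(1000r\ell)$.*

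*Proof.* Put
$$g=\Big\lfloor\log_2\frac m{30r}\Big\rfloor\ge3,\qquad \ell=\Big\lceil\frac{2r+7}{g-1}\Big\rceil\le5r,\qquad R=\ell g-2.$$
Then $3\ell\,2^{g+1}\le m$. Let $J$ consist of as many disjoint copies of the graph from Theorem A.2 as the constraint $3\ell N\le m$ permits. This gives $N\ge m/(6\ell)$. Since $g-1=\Omega(\log(m/r))$, we have $1/\ell=\Omega(\psi(m,r))$.

The girth of $J_\ell^\circ$ is at least $2\ell g>2R+2$. Finally, $R-r\ge r+\ell+5$, and the inequality $e^{-y}\le1/(ey)$ gives $e^{r-R}\le e^{-7}/(r\ell)$. □

The next Lemma builds a flow in two stages. A similar staged construction is used for quantum Gibbs states by Brandão & Kastoryano (2019). Let $G^4$ denote the graph that joins distinct nodes at distance at most $4$ in $G$.

**Lemma A.4.** *Let $P$ be a one-layer target with information $b$, and let $V=V_1\sqcup V_2\sqcup Z$. Suppose every component of $G^4[V_1]$ and of $G^4[V_2]$ has diameter at most $D$ in $G$. For every $\delta>0$, some smooth $(2D+4)$-local flow satisfies*
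$$\mathrm{KL}(P,F)\le b|Z|+\kappa(P)+\delta.$$
*If $V_2=\emptyset$, the term $\kappa(P)$ can be omitted. If $Z=V$, the flow acts on each node separately.*

*Proof.* Call these components, and the single nodes of $Z$, *blocks*. For a block $Y\subseteq V_2$, let $\partial Y$ consist of the nodes outside $Y$ within distance $4$ of $Y$. Note that $\partial Y\subseteq V_1\cup Z$. For all other blocks, put $\partial Y=\emptyset$.

**Step 1: smoothing.** Let $p$ be a bounded density with compact support. Let $p_s$ be its convolution with a Gaussian of variance $s$, and put $q=(1-\alpha)p_s+\alpha\varphi$ for $0<\alpha<1$. As $s\to0$, we have $p_s\to p$ almost everywhere. Since $q\ge\alpha\varphi$, the reverse Fatou lemma gives
$$\limsup_{s\to0}\mathrm{KL}(p\|q)\le-\log(1-\alpha).$$
So for each block there is such a Gaussian mixture $q_Y$ within divergence $\delta/|V|$ of the marginal of $P$ on $Y\cup\partial Y$.

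Compose the successive conditional distribution functions of $q_Y(\cdot\mid x_{\partial Y})$ with the Gaussian quantile function (Rosenblatt, 1952). This gives a diffeomorphism $x_Y\mapsto z_Y$ that depends smoothly on $x_{\partial Y}$ and sends $q_Y(\cdot\mid x_{\partial Y})$ to a standard Gaussian.

**Step 2: the flow.** Let $F$ apply these maps to all blocks. It is inverted by first recovering the blocks in $V_1\cup Z$ and then those in $V_2$. Its likelihood is $\prod_Yq_Y(x_Y\mid x_{\partial Y})$, and we assign each factor to one node of its block. Thus $F$ is $(2D+4)$-local. By the chain rule for divergence,
$$\mathrm{KL}(P,F)\le\sum_Yh(x_Y\mid x_{\partial Y})-h(x)+\delta.\tag{5}$$

**Step 3: entropy.** Write
$$h(x)=h(x_{V_1})+h(x_Z\mid x_{V_1})+h(x_{V_2}\mid x_{V_1\cup Z}).$$
The blocks in $V_1$ are mutually independent, so the first term is $\sum_{Y\subseteq V_1}h(x_Y)$. The second term is at least
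$$\sum_{v\in Z}h(x_v\mid x_{V\setminus\{v\}})\ge\sum_{v\in Z}h(x_v)-b|Z|.$$
For the third, let $\tilde p$ be an energy-based model with $\mathrm{KL}(P\|\tilde p)<\infty$. A factor that meets a block $Y\subseteq V_2$ involves only $Y\cup\partial Y$. Hence $\tilde p(x_{V_2}\mid x_{V_1\cup Z})$ is a product of conditional densities $\tilde p_Y(x_Y\mid x_{\partial Y})$. The chain rule and Gibbs' inequality give
$$\mathrm{KL}(P\|\tilde p)\ge\sum_{Y\subseteq V_2}h(x_Y\mid x_{\partial Y})-h(x_{V_2}\mid x_{V_1\cup Z}).$$
Take the infimum over $\tilde p$ and substitute the three estimates into Equation (5). □

The last Lemma is a variant of the ball-growing procedure of Awerbuch (1985).

**Lemma A.5.** *Let $\Gamma$ have at most $n$ nodes, let $1\le\rho\le n$ be an integer, and put $\beta=\log(n/\rho)/\rho$. One can delete at most a fraction $\beta$ of the nodes so that every remaining component has diameter at most $4\rho$.*

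*Proof.* Choose a node, and let $N_j$ be the size of its ball of radius $j$. If $N_{\rho+1}=N_\rho$, put $j=\rho$. Otherwise $N_\rho\ge\rho$ and $N_{2\rho}\le n$, so some $j\in[\rho,2\rho)$ satisfies $\log(N_{j+1}/N_j)\le\beta$. In both cases, $N_{j+1}-N_j\le\beta N_{j+1}$. Keep the ball of radius $j$ as a component, delete the sphere of radius $j+1$, and repeat on the rest of the graph. □

We can now prove the Theorem.

**Part (i).** Apply Lemma A.3 with $m=n$, and let $G=J_\ell^\circ$. Lemma A.1, Equation (4) and Proposition 3.2 give
$$\mathrm{KL}(P_G,F)\ge\frac N2\log2-\frac{3\ell N}{1000r\ell}\ge\frac N3=\Omega(n\,\psi(n,r)).$$

**Part (ii).** Lemma A.4 with $Z=V$ gives the bound $bn$, which suffices if $r<36$ or $\psi(n,r)=1$. Otherwise, apply Lemma A.5 to $G^4$ with $\rho=\lfloor r/36\rfloor$, so that $\beta=O(\psi(n,r))$. Let $Z$ be the deleted set, and put $V_1=V\setminus Z$ and $V_2=\emptyset$. Lemma A.4 applies with $D=16\rho$, and $2D+4\le r$. It gives the bound $b\beta n$. □

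## B. Proof of Theorem 3.4

If the latent rows were independent, we could splice the latents of two samples and obtain the latent of a third. The first Lemma shows that this fails at least half of the time. It uses a parity check and a symmetry that cross at distant places, as in the argument of Bravyi presented by Li et al. (2024), and in Haah (2016).

**Lemma B.1.** *Let $U\subseteq V$, $c\in\ker\mathbf A$ and $t\in\mathcal C$. Suppose that every $v\in c$ satisfies at least one of*

*(i) $B(v,r)\subseteq U$;  (ii) $B(v,r)\cap U=\emptyset$;  (iii) $B(v,2r)\cap t=\emptyset$.*

*Suppose also that an odd number of nodes of $c\cap t$ satisfy (i). Then every flow satisfying (R2) has $\mathrm{TV}(P_G,F)\ge1/6$.*

*Proof.* Let $S$ be the compact support of $P_G$. For $y,y'\in S$, the inequality $|y_v-y'_v|<1$ implies $\sigma(y)_v=\sigma(y')_v$. Let $\tau$ negate the first channel on $t$. It preserves $P_G$, because $t\in\mathcal C$. For $x,x'\in S$, define
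$$z(x,x')=\big(F(x)_U,\ F(x')_{V\setminus U}\big).$$
Suppose that $z(x,x')=F(y)$ and $z(\tau x,x')=F(y')$ for some $y,y'\in S$. Consider a node $v\in c$.

**Case (i).** By (R2b), $\sigma(y)_v=\sigma(x)_v$ and $\sigma(y')_v=\sigma(\tau x)_v$. So $\sigma(y)_v+\sigma(y')_v=t_v$.

**Case (ii).** Here $F(y)$ and $F(y')$ agree on $B(v,r)$, so $\sigma(y)_v=\sigma(y')_v$.

**Case (iii).** For every $u\in B(v,r)$, the inputs $x$ and $\tau x$ agree on $B(u,r)$. By (R2a), $|F(y)_u-F(y')_u|\le\eta$. Again $\sigma(y)_v=\sigma(y')_v$.

Summing over $c$ gives $\langle c,\sigma(y)+\sigma(y')\rangle=1$. This is impossible, since $\sigma(y),\sigma(y')\in(\ker\mathbf A)^\perp$. Hence at most one of $z(x,x')$ and $z(\tau x,x')$ lies in $F(S)$.

Let $\mu=F_*P_G$. For independent $x,x'\sim P_G$, both splices have law $\nu=\mu_U\otimes\mu_{V\setminus U}$. Thus $\nu(F(S))\le1/2$, whereas $\mu(F(S))=1$. Since $\gamma$ is a product measure,
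$$\tfrac12\le\mathrm{TV}(\mu,\nu)\le\mathrm{TV}(\mu,\gamma)+\mathrm{TV}(\gamma,\nu)\le3\,\mathrm{TV}(\mu,\gamma).\qquad\square$$

The second Lemma is a graph version of the minimal separator argument that Papasoglu (2020) used to bound Urysohn width.

**Lemma B.2.** *Let $\Gamma$ have $n$ nodes and put $\rho=\lceil\sqrt n\rceil$. There is a node set $W$ such that all components of $\Gamma-W$ and of $\Gamma[W]$ have diameter at most $4\rho$ in $\Gamma$.*

*Proof.* Choose a smallest set $W$ such that every component of $\Gamma-W$ lies in a ball of radius $2\rho$. It suffices to show that every component of $\Gamma[W]$ has at most $\rho$ nodes.

Suppose $v$ lies in a larger component. Then $|W\cap B(v,\rho)|\ge\rho+1$. Among the spheres around $v$ with radii $\rho+1,\dots,2\rho$, some sphere $\Sigma$ has at most $n/\rho\le\rho$ nodes. Let $j$ be its radius, and put
$$W'=(W\setminus B(v,j-1))\cup\Sigma.$$
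A component of $\Gamma-W'$ either lies in $B(v,j-1)$ or avoids $B(v,j)$. In the latter case, it lies in a component of $\Gamma-W$. Hence $W'$ is admissible and smaller than $W$, a contradiction. □

We can now prove the Theorem.

**Part (i).** Let $V=\mathbb Z_n$ with $n\ge12r+4$. Take $c=V$, $t=\{0,6r+2\}$ and $U=B(0,3r)$. All degrees are even, so $c\in\ker\mathbf A$. The set $t$ is the image under $\mathbf A$ of $\{1,3,\dots,6r+1\}$. Nodes within distance $2r$ of $0$ satisfy condition (i), nodes within distance $2r$ of $6r+2$ satisfy (ii), and all others satisfy (iii). The only node of $t$ that satisfies (i) is $0$, so Lemma B.1 applies.

**Part (ii).** Put $w=4r+2$. The nodes of $G$ are the integer points of $[-w,w]^2$ with at least one odd coordinate, and two nodes are adjacent if their Euclidean distance is $1$. There are $3w^2+2w\le120r^2$ nodes.

Let $\Gamma$ be the square grid on the omitted points. Nodes with one odd coordinate are the midpoints of the edges of $\Gamma$, and nodes with two are the centers of its bounded faces. The face boundaries form a basis of the cycle space of $\Gamma$. Therefore $\mathcal C$ consists of the vectors that are arbitrary on face centers and form an even subgraph of $\Gamma$ on edge midpoints. This is the loop ensemble. Each vertex of $\Gamma$ imposes one parity constraint on a set of diameter at most $4$ in $G$, so $P_G$ is an energy-based model.

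Let $c$ consist of the edge midpoints of maximum norm $2r+1$. These form a cut of $\Gamma$, so $c\in\mathcal C^\perp=\ker\mathbf A$. Let $t\in\mathcal C$ consist of the edge midpoints on the boundary of $[-w,w]\times[0,w]$, and let $U=\{v:v_1<0\}$.

Distance in $G$ is at least distance in the maximum norm. So a node $v\in c$ with $|v_1|>r$ satisfies (i) or (ii). If $|v_1|\le r$, then $|v_2|=2r+1$, and $v$ satisfies (iii). Finally, $c\cap t=\{(\pm(2r+1),0)\}$, and exactly one of these two nodes satisfies (i). Lemma B.1 applies.

**Part (iii).** For the first flow, use Lemma A.4 with $V_1=V$ and $D=n$. For the second, apply Lemma B.2 to $G^4$, and use Lemma A.4 with $V_1=V\setminus W$, $V_2=W$, $Z=\emptyset$ and $D=16\lceil\sqrt n\rceil$. □

## C. Proof of Theorem 3.5

For the lower bound, we construct many targets that look locally identical to $P_G$ and that can be told apart in each of three disjoint regions. An energy-based model pays for this ambiguity once. A flow pays for it in every region, because its base distribution is a product measure.

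**Part (i).** Apply Lemma A.3 with $m=\lfloor n/(10r)\rfloor\ge240r$. Let $\Gamma$ be the Cartesian product of $J_\ell$ with the path on $\{0,\dots,2r+2\}$, and let $G=\Gamma^\circ$. We call the copies of $J_\ell$ *levels* and the edges between them *vertical*. The graph $G$ has maximum degree $5$ and at most $2(2r+3)\cdot3\ell N\le30r\ell N\le n$ nodes. A vector lies in $\mathcal C$ exactly when its link part is a cut of $\Gamma$ and its site part has even weight on each component.

Let $J$ have $j$ components, and fix a maximal spanning forest of $J_\ell$. There are $k=N/2+j$ edges outside the forest. For a set $a$ of such edges, let $s_a$ consist of the links of the copies of $a$ in all levels. Let $P_a$ be obtained from $P_G$ by negating the first channel on $s_a$.

**Step 1: the energy-based model.** Each edge of $J_\ell$ and each pair of consecutive levels determine a square of $\Gamma$. Its four links form a set of diameter at most $4$ in $G$. Let $\tilde p$ be defined like $P_G$, but with $\sigma(x)$ uniform over all vectors that have even parity on every such square. This is an energy-based model.

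Take a link vector with even parity on all these squares. There is a unique cut whose addition makes it vanish on the vertical edges and on the forest in level $0$, since these edges form a maximal spanning forest of $\Gamma$. The square constraints then force it to equal some $s_a$. Conversely, all cuts and all $s_a$ satisfy the constraints. So $\tilde p$ allows $2^{k+j}|\mathcal C|$ sign patterns, and
$$\kappa(P_G)\le(k+j)\log2.\tag{6}$$

**Step 2: local indistinguishability.** Consider a ball of radius $R$ in $G$. Its non-vertical links project into a ball of radius $R$ in $J_\ell^\circ$. By Lemma A.1, the corresponding edges of $J_\ell$ form a forest, so $a$ agrees on them with a cut of $J_\ell$. Repeating this cut in every level gives a vector of $\mathcal C$ that agrees with $s_a$ on the ball. Thus $P_a$ and $P_G$ have the same marginals on all balls of radius $R$. They also have the same entropy, so Equation (3) gives
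$$\mathrm{KL}(P_G,F)\ge\mathrm{KL}(P_a,F)-\frac{30r\ell N}{1000r\ell}\qquad\text{for every }a.\tag{7}$$

**Step 3: three regions.** Let $W_1,W_2,W_3$ be the sets of nodes of $G$ within distance $r$ of the levels $0$, $r+1$ and $2r+2$. They are disjoint. Define the compact sets
$$E_{i,a}=\{F(x)_{W_i}:x\in\operatorname{supp}P_a\}.$$
By (R2b), on the union of these supports, $F(x)_{W_i}$ determines the signs on the links of the corresponding level. These signs equal $a$ plus a cut of $J_\ell$, and so they determine $a$. Hence, for fixed $i$, the $2^k$ sets $E_{i,a}$ are disjoint.

A probability measure concentrated on a set $E$ has divergence at least $-\log\gamma(E)$ from $\gamma$. Since $\gamma$ is a product measure,
$$\mathrm{KL}(P_a,F)\ge-\sum_{i=1}^3\log\gamma_{W_i}(E_{i,a}).$$
By disjointness and Jensen's inequality, the average of the right-hand side over $a$ is at least $3k\log2$. Together with Equations (6) and (7), this gives
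$$\mathrm{KL}(P_G,F)-\kappa(P_G)\ge(2k-j)\log2-0.03N\ge N/2.$$
Finally, $N=\Omega(m\,\psi(m,r))=\Omega\big((n/r)\min\{1,\log(n/r^2)/r\}\big)$.

**Part (ii).** The bound $bn$ again suffices if $r<36$ or $\psi(n,r)=1$. Otherwise, put $\rho=\lfloor r/36\rfloor$. Apply Lemma A.5 to $G^4$, and let $W$ be the deleted set. Apply it again to $G^4[W]$, and let $Z$ be the set deleted there. Then $|Z|\le\beta^2n=O(n\,\psi(n,r)^2)$. Lemma A.4 with $V_1=V\setminus W$, $V_2=W\setminus Z$ and $D=16\rho$ completes the proof. □
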